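# The Regret of a Single Context in Contextual Combinatorial Semi-Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Regret bounds for contextual combinatorial semi-bandits are averages over contexts. We ask what an algorithm with $\widetilde{\mathcal O}(\sqrt T)$ average regret can promise to each context. For affine losses and $d-1$ covariates distributed on a cube, the optimal guarantee for the worst context is $\widetilde\Theta(T^{3/4-1/(8d-4)})$, whatever the action set. Away from the boundary, the answer depends on a combinatorial index $\rho$: the largest dimension of a face of the action polytope in which some arm belongs to exactly one vertex. If $\rho\ge d$, central contexts are as hard as the worst ones. If $\rho<d$, the rate is $\widetilde\Theta(T^{3/4-1/(4\rho)})$ for every matroid, and $\rho=K-m$ for $m$-sets. For arbitrary action sets with $\rho<d-1$, the exponent lies between the values of this formula at $\rho$ and $\rho+1/2$. We also describe all action sets that allow $\widetilde{\mathcal O}(\sqrt T)$ regret at every central context. The upper bounds hold for adversarial losses, and the lower bounds hold for stochastic ones.

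## 1 Introduction

A platform that displays subsets of $K$ items learns from all its users at once, so one user's recommendations depend on what the others were shown. Li, Schneider, Aleksić and Kuhn (2026) model this as a contextual combinatorial semi-bandit and give a best-of-both-worlds algorithm. Their analysis assigns an auxiliary regret to each fixed context and bounds its mean over a ghost sample by $\widetilde{\mathcal O}(\sqrt T)$. The regret at a fixed context is of interest in its own right, since it is what a user with those features experiences. How small can it be made at all contexts simultaneously, without giving up the optimal average?

**Challenges.** Two difficulties disappear when one averages.

- **Arms that are good for few users.** An arm may be optimal only on a thin set of contexts. Those users rely on their neighbors to try it. How thin the set can be depends on the combinatorial constraint.
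- **Exploration under adversarial losses.** It seems cheap to try an action wherever its cumulative loss is nearly optimal. But an adversary can exploit a rule that switches exploration on and off, charging the same user at every switch.

**Contributions.**

- **Optimal pointwise rates.** We determine the optimal exponent for the worst context on every action set, and for central contexts in the cases of Table 1. The algorithm recruits users to explore and never releases them (Section 2).
- **The role of the action set.** We prove a minimum principle for $0/1$ polytopes that limits how thin an arm's region of optimality can be. We compute the resulting index for matroids and classify the action sets of index one (Section 3).

### 1.1 Related Work

Three lines of research are relevant.

**(i) Adversarial linear contextual bandits.** The ghost-sample analysis and the estimator used below are due to Neu and Olkhovskaya (2020). Zierahn et al. (2023) treat combinatorial actions. Kuroki et al. (2024), Kato and Ito (2025) and Li et al. (2026) obtain best-of-both-worlds bounds. Van Erven et al. (2025) handle unknown context distributions efficiently, and Qin and Zhang (2026) study semi-bandits with general reward classes. These guarantees all concern total regret. The variance lemma of Li et al. is stated for an arbitrary context but is needed only on average. Our lower bounds show that their $\widetilde{\mathcal O}(\sqrt T)$ guarantee has no pointwise version.

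**(ii) The burden of exploration.** The closest questions appear in Raghavan et al. (2018), who show that a majority can increase a minority's regret, and in Baek and Farias (2021), who study how to divide exploration among finitely many groups. Xue et al. (2026) impose fairness constraints on the policy and measure total regret. We know of no earlier determination of the pointwise rate, even for three arms.

**(iii) Free exploration.** Bastani, Bayati and Khosravi (2021) observe that each of two arms is preferred on a half-space, which makes exploration unnecessary for diverse contexts. They also show that this fails with more arms. Our index-one case extends their half-space idea, and larger indices measure the extent of the failure.

**Table 1.** Optimal pointwise regret subject to $\widetilde{\mathcal O}(\sqrt T)$ average regret, up to logarithms.

| Contexts | Action set | Rate |
|---|---|---|
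| all | any | $T^{3/4-1/(8d-4)}$ |
| central | any with $\rho\ge d$ | $T^{3/4-1/(8d-4)}$ |
| central | any with $\rho=1$ | $T^{1/2}$ |
| central | matroid with $\rho<d$ | $T^{3/4-1/(4\rho)}$ |
| central | any with $\rho<d-1$ | between $T^{3/4-1/(4\rho)}$ and $T^{3/4-1/(4\rho+2)}$ |

## 2 Pointwise Regret for Contextual Combinatorial Semi-Bandits

Let $\mathcal A\subseteq\{0,1\}^K$ contain at least two actions, and suppose that every arm belongs to some action. We identify actions with sets of arms. Put $n=d-1\ge1$ and $\mathcal Z=[-1,1]^n$. A context $z\in\mathcal Z$ has feature vector $x=(1,z)$. It is *central* if it lies in $\mathcal Z_0=[-\frac12,\frac12]^n$.

**Interaction Protocol.** The environment fixes vectors $\theta_{t,k}\in\mathbb R^d$, which define losses $\ell_t(z)=(\langle x,\theta_{t,k}\rangle)_{k\le K}$. In round $t$, a fresh context $Z_t\sim\mathcal D$ arrives, with features $X_t$. The learner draws $A_t\sim\pi_t(\cdot|Z_t)$ and observes $Y_{t,k}$ for each $k\in A_t$. Given the past, $Z_t$ and $A_t$, this observation has mean $\ell_{t,k}(Z_t)$. The environment is *stochastic* if $\theta_{t,k}$ does not depend on $t$.

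**Assumption 1.** The distribution $\mathcal D$ is known and has a density on $\mathcal Z$ that is bounded above and away from zero. Losses and observations lie in $[-1,1]$.

Let $\bar A_t(z)$ be the mean of $\pi_t(\cdot|z)$. The pointwise regret and the usual pseudo-regret are
$$R_T(z)=\max_{u\in\mathcal A}\mathbb E\sum_{t=1}^T\langle\ell_t(z),\bar A_t(z)-u\rangle,\qquad \mathcal R_T=\int R_T\,d\mathcal D .$$
For a set $\mathcal Z'$ of *protected* contexts, let $\alpha^\star(\mathcal Z')$ be the infimum of all $a$ for which some algorithm guarantees, uniformly over environments,
$$\mathcal R_T=\widetilde{\mathcal O}(\sqrt T)\qquad\text{and}\qquad \sup_{z\in\mathcal Z'}R_T(z)=\widetilde{\mathcal O}(T^a).$$
Constants hidden by $\lesssim$ and $\mathcal O$ depend only on $\mathcal A$, $d$ and $\mathcal D$, and $T$ is assumed large in terms of these. We write $|U|$ for the volume of $U\subseteq\mathbb R^n$.

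**Definition 1 (Index).** The index $\rho=\rho(\mathcal A)$ is the largest dimension of a face of $\operatorname{conv}(\mathcal A)$ in which some arm belongs to exactly one vertex. The polytope itself counts as a face.

Every edge qualifies, so $\rho\ge1$. Write $\alpha(\nu)=\frac34-\frac1{4\nu}$.

**Theorem 2.1 (Optimal pointwise regret).**

1. For every action set, $\alpha^\star(\mathcal Z)=\alpha(2d-1)$.
2. If $\rho\ge d$, then $\alpha^\star(\mathcal Z_0)=\alpha(2d-1)$.
3. If $\rho<d$, then $\alpha^\star(\mathcal Z_0)\ge\alpha(\rho)$. Equality holds if $\rho=1$ or if $\mathcal A$ consists of the bases of a matroid.
4. If $\rho<d-1$, then $\alpha^\star(\mathcal Z_0)\le\alpha(\rho+\frac12)$.

Each upper and lower bound holds up to polylogarithmic factors in $T$. The lower bounds use only stochastic environments.

We now describe the algorithm. Split each coordinate into $[-1,-\frac12)$, $[-\frac12,\frac12]$ and $(\frac12,1]$. This partitions $\mathcal Z$ into $3^n$ convex *cells*, one of which is $\mathcal Z_0$. For $L\in\mathbb R^K$ and $B\in\mathcal A$, let
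$$\operatorname{gap}_B(L)=\langle L,B\rangle-\min_{A\in\mathcal A}\langle L,A\rangle .$$

---

**Algorithm 1: Exponential weights with permanent recruitment**

**Require:** a union of cells $\Omega$, a bonus $s>0$, and $\gamma,\mu\in(0,1]$. Initialize $\widehat L_1(z)=0$ and $\beta_1(z)=c_0\sqrt T$.

For $t=1,\dots,T$:

1. For each action $B$ and cell $Q\subseteq\Omega$, let
$$U_t(B,Q)=\{z\in Q:\operatorname{gap}_B(\widehat L_i(z))\le s\text{ for all }i\le t\}.$$
2. Set $q_{t,B}(z)=\min\{1,\mu/|U_t(B,Q)|\}$ on $U_t(B,Q)$, with $\mu/0=\infty$. Set $q_{t,B}=1$ on the rest of $\Omega$ and $q_{t,B}=0$ outside $\Omega$.
3. For $\omega\in\mathcal A\cup\{\circ\}$, where $\circ$ means "no bonus", let
$$p_t^\omega(A|z)\propto\exp\Big(-\frac{\langle\widehat L_t(z),A\rangle-s\mathbf 1[A=\omega]}{\beta_t(z)}\Big).$$
4. Put $w_t^B=\gamma q_{t,B}/|\mathcal A|$, $\ w_t^\circ=1-\sum_Bw_t^B$ and $p_t=\sum_\omega w_t^\omega p_t^\omega$. Play according to $\pi_t=(1-T^{-1/2})p_t+T^{-1/2}\operatorname{Unif}(\mathcal A)$.
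5. Compute $\Sigma_{t,k}=\int\bar A_{t,k}(z)\,xx^\top d\mathcal D$ and $\hat\theta_{t,k}=\Sigma_{t,k}^{-1}X_tY_{t,k}\mathbf 1[k\in A_t]$. Set $\widehat L_{t+1}=\widehat L_t+\hat\ell_t$, where $\hat\ell_{t,k}(z)=\langle x,\hat\theta_{t,k}\rangle$.
6. Set $\beta_{t+1}(z)^2=\beta_t(z)^2+v_t(z)$, where $v_t(z)=\sum_kp_t(k\in A|z)\,x^\top\Sigma_{t,k}^{-1}x$.

---

Uniform exploration gives $\lambda_{\min}(\Sigma_{t,k})\gtrsim T^{-1/2}$. We choose the constant $c_0\ge1$ so that, for all feature vectors $x,x'$,
$$K\,|x^\top\Sigma_{t,k}^{-1}x'|\le c_0\sqrt T.\tag{1}$$

The recruitment level $q_{t,B}(z)$ never decreases. Granting the bonus costs little when $B$ is already more than $s$ behind, so the level is raised to one at that moment. Elsewhere the bonus is costly, and the algorithm spreads a mass of at most $\mu$ over $U_t(B,Q)$. This set is convex because $\operatorname{gap}_B$ is convex and $\widehat L_i$ is affine.

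### 2.1 Regret Analysis

Call an arm *optional* if some action omits it. Its *price* at a loss vector $\ell$ is
$$f_k(\ell)=\min_{A\ni k}\langle\ell,A\rangle-\min_{A\not\ni k}\langle\ell,A\rangle .$$
The price is positively homogeneous, and
$$f_k(\ell+\sigma e_k)=f_k(\ell)+\sigma,\qquad \min_{B\ni k}\operatorname{gap}_B(\ell)=\max\{f_k(\ell),0\}.\tag{2}$$
The first two lemmas show that a price can have a strict local minimum in $\rho-1$ variables but not in $\rho$ variables.

**Lemma 2.2 (Hidden arms).** For $0\le r\le\rho-1$, there are an optional arm $k$, a constant $c>0$ and an affine map $\ell:[-1,1]^r\to[-\frac12,\frac12]^K$ with $f_k(\ell(0))=0$ and $f_k(\ell(y))\ge c\|y\|_2$.

**Lemma 2.3 (Minimum principle).** Let $k$ be optional, let $\ell:\mathbb R^\rho\to\mathbb R^K$ be affine, and let $\Pi\subset\mathbb R^\rho$ be a full-dimensional polytope. Then the minimum of $f_k\circ\ell$ over $\Pi$ is attained on $\partial\Pi$.

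Some action sets have a stronger property. We say that $\mathcal A$ *has rays in dimension $j$* if, for every optional $k$ and affine $\ell:\mathbb R^j\to\mathbb R^K$, some $u\ne0$ satisfies $f_k(\ell(tu))\le f_k(\ell(0))$ for all $t\ge0$.

We run Algorithm 1 in three configurations, always with
$$h=\max\{T^{-1/(2\nu)},\,T^{-1/2}\ln^3T\},\qquad s=hT.$$

| | Condition | Protected | $\Omega$ | $\gamma$ | $\mu$ | $\nu$ |
|---|---|---|---|---|---|---|
| (a) | none | $\mathcal Z$ | $\mathcal Z$ | $h^n$ | $h^n$ | $2n+1$ |
| (b) | $\rho\le n$, rays in dimension $\rho$ | $\mathcal Z_0$ | $\mathcal Z\setminus\mathcal Z_0$ | $1$ | $h^{\rho-1}$ | $\rho$ |
| (c) | $\rho\le n-1$ | $\mathcal Z_0$ | $\mathcal Z\setminus\mathcal Z_0$ | $1$ | $h^{\rho-1/2}$ | $\rho+\frac12$ |

In each case $\gamma\mu h=h^\nu\ge T^{-1/2}$. The next lemma finds enough users who can try an arm cheaply and whose feedback is informative about a protected context. Put $c_1=1/(128\sqrt n)$.

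**Lemma 2.4 (Supply of explorers).** In any of the three configurations, let $z_0$ be protected and let $k$ be optional. Let $\ell:\mathbb R^n\to\mathbb R^K$ be affine with $2$-Lipschitz coordinates. Let $\phi:\mathbb R^n\to\mathbb R$ be affine with $\phi(z_0)=1$ and $\|\nabla\phi\|_2\le h^{-1/2}$. Then the set
$$E=\{z\in\Omega:\ f_k(\ell(z))\le f_k(\ell(z_0))+h/2,\ \ |\phi(z)|\ge c_1\}$$
has volume $|E|\gtrsim\mu$.

The following two lemmas bound the cost of recruitment and the resulting temperature.

**Lemma 2.5 (Regret decomposition).** For any parameters, Algorithm 1 satisfies
$$\mathcal R_T\lesssim\sqrt T+\gamma\mu s\ln(e/\mu),\qquad R_T(z)\lesssim\mathbb E\beta_{T+1}(z)+\gamma s\,\mathbf 1[z\in\Omega].$$

**Lemma 2.6 (Pointwise variance control).** In each configuration, every protected $z_0$ satisfies $\mathbb E\beta_{T+1}(z_0)\lesssim T^{3/4}h^{1/2}$.

The lower bounds follow by counting how often an algorithm can afford to pull a hidden arm.

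**Lemma 2.7 (Trade-off).** Suppose that an algorithm guarantees $\mathcal R_T\le P$ and $\sup_{\mathcal Z'}R_T\le V$ in all stochastic environments, where $P,V\ge1$. Let $0<h\le\frac12$.

1. If $\mathcal Z'=\mathcal Z_0$ and $\rho<d$, then $V^2(Th^{\rho-1}+P/h)\gtrsim T^2$.
2. If $\mathcal Z'=\mathcal Z$, or if $\mathcal Z'=\mathcal Z_0$ and $\rho\ge d$, then $V^2(Vh^{n-1}\ln T+P/h)\gtrsim T^2$.

Appendix A.1 proves these lemmas and Theorem 2.1.

## 3 The Index of a Combinatorial Action Set

For matroids, the index is a classical quantity.

**Proposition 3.1 (Matroids).** If $\mathcal A$ consists of the bases of a matroid whose largest cocircuit has size $c^*$, then $\rho=c^*-1$, and $\mathcal A$ has rays in dimension $\rho$.

Thus $\rho=K-m$ for $m$-sets. For a partition matroid that selects $m_i$ of the $K_i$ arms in block $i$, it is $\max_i(K_i-m_i)$. For spanning trees, it is one less than the size of the largest bond.

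The result is already informative for ordinary bandits. When $m=1$ and $d\ge K$, the central exponents for $K=2,3,4,5$ are $\frac12,\frac58,\frac23,\frac{11}{16}$. With three arms and $d=2$, the exponent is $\frac23$ instead of $\frac58$. A second covariate helps because the hidden arm's region of optimality must then extend to unprotected users.

**Proposition 3.2 (Index one).** We have $\rho=1$ if and only if, after reordering the arms, $\mathcal A$ is a Cartesian product of action sets in each of which every arm is omitted by at most one action. Such sets have rays in dimension one.

By Theorem 2.1, for every $d\ge2$ these are exactly the action sets that allow $\widetilde{\mathcal O}(\sqrt T)$ regret both on average and at all central contexts. Among $m$-sets with $1\le m<K$, only $m=K-1$ qualifies.

## 4 Concluding Remarks and Limitations

An optimal average leaves some contexts with polynomially larger regret, and unless $\rho=1$ they include central ones. The exponents determined here are the same for stochastic and adversarial losses.

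The classification has a gap for non-matroids with $2\le\rho<d$. Their central exponent lies in $[\alpha(\rho),\alpha(\rho+\frac12)]$ if $\rho<d-1$, and in $[\alpha(\rho),\alpha(2d-1)]$ if $\rho=d-1$. We do not know whether the lower endpoint is always correct. Algorithm 1 also enumerates actions and integrates over $\mathcal D$, so it establishes statistical rates only. We have not optimized its dependence on $\mathcal A$ and $d$, and we claim no logarithmic regret under a gap condition.

## A Appendix

For an optional arm $k$, let $P_1$ and $P_0$ be the convex hulls of the actions that contain and omit $k$, respectively. The *direction space* of a polytope is the span of the differences of its points.

### A.1 Proofs and Auxiliary Results for Section 2

**Proof of Lemma 2.2.** Take a $\rho$-dimensional face in which $A$ is the only vertex containing $k$, and let $\ell^0$ be minimized exactly on this face. Then $f_k(\ell^0)=0$. The other vertices span a polytope $F_0$ of dimension $\rho-1$.

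Choose $b$ in the relative interior of $F_0$ and an injective linear map $M$ from $\mathbb R^r$ into the direction space of $F_0$. If $M$ is small enough, then for some $c>0$ and all $y\in[-1,1]^r$,
$$f_k(\ell^0+My)=\langle My,A\rangle-\min_{a\in F_0}\langle My,a\rangle\ge\langle My,A-b\rangle+c\|y\|_2 .$$
By (2), a small positive multiple of $y\mapsto\ell^0+My-\langle My,A-b\rangle e_k$ has the required properties. ∎

**Proof of Lemma 2.3.** Suppose that the minimum over $\Pi$ is strictly below the minimum over $\partial\Pi$. This persists under small perturbations, of which we make two. Let $M$ be the linear part of $\ell$.

First, consider the finitely many direction spaces $D$ of sums $F_0+F_1$, where $F_i$ is a face of $P_i$. If $\dim D>\rho$, then $D^\perp+\operatorname{im}M$ is a proper subspace of $\mathbb R^K$. After a small translation of $\ell$, its image therefore misses $D^\perp$ for every such $D$.

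Second, $\Pi$ is covered by finitely many polytopes on which $f_k\circ\ell$ is affine. Choose a small linear function $\tau$ such that $f_k\circ\ell+\tau$ takes distinct values at their distinct vertices. This function has a unique minimizer $y^*$ over $\Pi$, and $y^*$ is interior.

Let $F_i$ be the face of $P_i$ that minimizes $\ell(y^*)$, and let $D$ be the direction space of $F_0+F_1$. Since $\ell(y^*)\in D^\perp$, we have $\dim D\le\rho$. Strict minimality and piecewise linearity give, for every $u\ne0$,
$$\min_{a\in F_1}\langle Mu,a\rangle-\min_{a\in F_0}\langle Mu,a\rangle+\tau(u)>0.$$
Let $W_i(w)=\max_{a\in F_i}\langle w,a\rangle-\min_{a\in F_i}\langle w,a\rangle$. Adding the inequalities for $u$ and $-u$ yields
$$W_0(Mu)>W_1(Mu).$$
Both widths depend only on the projection of their argument onto $D$. Hence $M$ followed by this projection is injective. It follows that $\dim D=\rho$ and that this map is onto $D$. Consequently, $W_0(w)>W_1(w)$ for every $w\notin D^\perp$.

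If two vertices of $F_1$ differed in coordinate $j$, we would get $W_0(e_j)>W_1(e_j)=1$, which is impossible inside $[0,1]^K$. So $F_1$ is a single action and $\dim F_0=\rho$.

The vector $\ell(y^*)-f_k(\ell(y^*))e_k$ is minimized over $\operatorname{conv}(\mathcal A)$ exactly on $\operatorname{conv}(F_0\cup F_1)$. This face has dimension $\rho+1$, and only one of its vertices contains $k$. This contradicts Definition 1. ∎

**Proof of Lemma 2.4.** The function $g=f_k\circ\ell$ is $4K$-Lipschitz. Let $\delta=c_1h/K$. A displacement of length at most $\delta$ changes $g$ by at most $h/2$ and $\phi$ by at most $c_1$.

*Configuration (a).* The set $E$ contains all points of $\mathcal Z$ within distance $\delta$ of $z_0$, so $|E|\gtrsim h^n$.

For the other configurations, put $S=\{z:g(z)\le g(z_0)\}$. Call $z$ *good* if
$$z\in S,\qquad |\phi(z)|\ge2c_1,\qquad \tfrac9{16}\le\|z\|_\infty\le\tfrac78 .$$
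The $\delta$-ball around a good point lies in $E$. We use the following averaging fact, where a *flat* is an affine subspace.

> **(∗)** Let $H$ be a flat of dimension $j\ge\rho$, and let $z_1\in H$. Suppose that every $\rho$-dimensional flat $F\subseteq H$ through $z_1$ contains $\gtrsim1/\delta$ good points that are $2\delta$-separated and at distance at least $\frac1{16}$ from $z_1$. Then $\operatorname{vol}_j(E\cap H)\gtrsim\delta^{\rho-1}$.

Indeed, for a uniformly random such $F$, polar coordinates give
$$\operatorname{vol}_j(E\cap H)=c_{j,\rho}\,\mathbb E_F\int_{E\cap F}\|z-z_1\|_2^{\,j-\rho}\,dz$$
with $c_{j,\rho}>0$. Each of the disjoint $\delta$-balls contributes $\gtrsim\delta^\rho$ to the integral.

*Configuration (b).* Every $\rho$-dimensional flat through $z_0$ contains a ray $\{z_0+tu:t\ge0\}\subseteq S$ with $\|u\|_2=1$. The ray meets the shell $\frac58\le\|z\|_\infty\le\frac78$ in a segment of length at least $\frac14$, on which $t\le2\sqrt n$.

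Write $\phi(z_0+tu)=1+at$. If $|a|\le1/(4\sqrt n)$, then $\phi\ge\frac12$ on the segment. Otherwise, the inequality $|\phi|<2c_1$ holds on an interval of length at most $4c_1/|a|\le\frac18$. In either case the good points of the segment have total length at least $\frac18$. Fact (∗) with $H=\mathbb R^n$ and $z_1=z_0$ gives $|E|\gtrsim h^{\rho-1}$.

*Configuration (c).* Write $C_b=[-b,b]^n$ and $H_\lambda=\{\phi=\lambda\}$. There are two cases.

Suppose first that $H_\lambda\cap S\cap C_{5/8}=\emptyset$ for some $\lambda\in[\frac12,1]$. Necessarily $\lambda<1$. Take any $\rho$-dimensional flat $F$ through $z_0$ and any $b\in[\frac9{16},\frac58]$. By Lemma 2.3, the relative boundary of $F\cap C_b\cap\{\phi\ge\lambda\}$ contains a point of $S$. That point is not in $H_\lambda$, so it has sup-norm $b$ and is good. Taking values of $b$ spaced $2\delta$ apart and applying (∗) gives $|E|\gtrsim h^{\rho-1}\ge\mu$.

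Otherwise, for every $\lambda\in[\frac12,1]$ there is a point $z_\lambda\in H_\lambda\cap S\cap C_{5/8}$. In particular, $\phi$ is not constant and $\dim H_\lambda=n-1\ge\rho$. Apply Lemma 2.3 to $F\cap C_b$, where $F\subseteq H_\lambda$ is a $\rho$-dimensional flat through $z_\lambda$ and $b\in[\frac34,\frac78]$. Again we obtain a good point of sup-norm $b$. By (∗), $\operatorname{vol}_{n-1}(E\cap H_\lambda)\gtrsim h^{\rho-1}$. Integrating over $\lambda$ gives
$$|E|\gtrsim h^{\rho-1}/\|\nabla\phi\|_2\ge h^{\rho-1/2}.\qquad∎$$

**Proof of Lemma 2.5.** We extend the usual potential argument for variance-tuned exponential weights (Cesa-Bianchi et al., 2007; de Rooij et al., 2014) to a changing mixture. Fix $z$ and suppress it from the notation. Define the sets and weights of Algorithm 1 also for $t=T+1$, and put $q_{0,B}=w_0^B=0$. Let
$$\Phi^\omega(L,\beta)=-\beta\ln\Big(\frac1{|\mathcal A|}\sum_Ae^{-(\langle L,A\rangle-s\mathbf 1[A=\omega])/\beta}\Big),\qquad\Phi_t^\omega=\Phi^\omega(\widehat L_t,\beta_t).$$
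This potential is nondecreasing in $\beta$. It exceeds $\min_A(\langle L,A\rangle-s\mathbf 1[A=\omega])$ by an amount in $[0,\beta\ln|\mathcal A|]$. Hence
$$0\le\Phi_t^\circ-\Phi_t^B\le\big(s-\operatorname{gap}_B(\widehat L_t)\big)_++\beta_t\ln|\mathcal A|.\tag{3}$$

By (1), $|\langle\hat\ell_t,A\rangle|\le\beta_t$. The inequality $e^{-a}\le1-a+a^2$ for $|a|\le1$ then gives
$$\mathbb E_{A\sim p_t}\langle\hat\ell_t,A\rangle\le\sum_\omega w_t^\omega(\Phi_{t+1}^\omega-\Phi_t^\omega)+\zeta_t,\qquad \zeta_t=\frac{\mathbb E_{A\sim p_t}\langle\hat\ell_t,A\rangle^2}{\beta_t}.$$
Sum over $t$ and use summation by parts, together with $\Phi_1^\circ=0$ and $\Phi_{T+1}^B\le\Phi_{T+1}^\circ$. This gives
$$\sum_{t=1}^T\mathbb E_{A\sim p_t}\langle\hat\ell_t,A\rangle\le\Phi_{T+1}^\circ+\sum_B\sum_{t=1}^{T+1}(w_t^B-w_{t-1}^B)(\Phi_t^\circ-\Phi_t^B)+\sum_{t=1}^T\zeta_t.\tag{4}$$

*Recruitment.* For $z$ in a cell $Q\subseteq\Omega$, let $q_B^*(z)$ be the value of $q_{t,B}(z)$ at the last $t\le T+1$ with $z\in U_t(B,Q)$. Such a round exists because $U_1(B,Q)=Q$. Outside $\Omega$, put $q_B^*=0$.

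The weights $w_t^B$ are nondecreasing in $t$. When $z$ leaves $U_t(B,Q)$, the gap exceeds $s$, so the positive part in (3) vanishes. After that round the weight is constant. The double sum in (4) is therefore at most
$$\beta_{T+1}\ln|\mathcal A|+\frac{\gamma s}{|\mathcal A|}\sum_Bq_B^* .$$

*Stability.* Given the past, $\hat\ell_{t,k}(z)$ has mean $\ell_{t,k}(z)$ and second moment at most $x^\top\Sigma_{t,k}^{-1}x$. By Cauchy–Schwarz, $\zeta_t$ has conditional mean at most $Kv_t/\beta_t$. Inequality (1) gives $v_t\le\beta_1\le\beta_t^2$, so $v_t/\beta_t\le3(\beta_{t+1}-\beta_t)$.

For every $u\in\mathcal A$ we have $\Phi_{T+1}^\circ\le\langle\widehat L_{T+1},u\rangle+\beta_{T+1}\ln|\mathcal A|$. Uniform exploration costs at most $2K\sqrt T\lesssim\beta_1$. Taking expectations in (4) yields
$$R_T(z)\lesssim\mathbb E\beta_{T+1}(z)+\gamma s\sum_B\mathbb Eq_B^*(z),\tag{5}$$
which proves the pointwise claim.

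*Averaging.* Since $p_t\le2\pi_t$, the definition of $\Sigma_{t,k}$ gives $\int v_t\,d\mathcal D\le2Kd$. Jensen's inequality then gives $\int\beta_{T+1}\,d\mathcal D\lesssim\sqrt T$.

If $z\in Q$ and $q_B^*(z)\ge\lambda>0$, then $z$ belongs to the first of the nested sets $U_t(B,Q)$ whose volume is at most $\mu/\lambda$. As $|Q|\le1$,
$$\int_Qq_B^*(z)\,dz\le\int_0^1\min\{1,\mu/\lambda\}\,d\lambda=\mu\ln(e/\mu).$$
Integrating (5) completes the proof. ∎

**Proof of Lemma 2.6.** Let $\mathcal G$ be the event that $\|\sum_{i\le t}(\hat\theta_{i,k}-\theta_{i,k})\|_2\le T$ for all $t$ and $k$. The conditional second moment of $\|\hat\theta_{t,k}\|_2$ is at most $\operatorname{tr}\Sigma_{t,k}^{-1}\lesssim\sqrt T$. Doob's inequality gives $\mathbb P(\mathcal G^c)\lesssim T^{-1/2}$. By (1), $\beta_{T+1}\lesssim T^{3/4}$ always, so $\mathcal G^c$ contributes $\mathcal O(T^{1/4})$ to the expectation.

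We work on $\mathcal G$ from now on. Boundedness of the losses on the cube implies $\|\theta_{t,k}\|_2\le1$. Thus each coordinate of $\widehat L_t/T$ is $2$-Lipschitz. Put $x_0=(1,z_0)$ and $W=h\sqrt T\ge1$.

*Step 1: if $k$ is optional and $f_k(\widehat L_t(z_0))\le s/2$, then $x_0^\top\Sigma_{t,k}^{-1}x_0\lesssim W$.* We have
$$\frac1{x_0^\top\Sigma_{t,k}^{-1}x_0}=\min_{\phi\text{ affine},\ \phi(z_0)=1}J(\phi),\qquad J(\phi)=\int\bar A_{t,k}\,\phi^2\,d\mathcal D .$$
If $\|\nabla\phi\|_2>h^{-1/2}$, then $J(\phi)\ge\lambda_{\min}(\Sigma_{t,k})/h\gtrsim1/W$.

Otherwise, apply Lemma 2.4 to $\ell=\widehat L_t/T$. By (2), each $z\in E$ has an action $B\ni k$ with $\operatorname{gap}_B(\widehat L_t(z))\le s$. By the pigeonhole principle, a single $B$ works on a set $E'\subseteq E$ of volume $\gtrsim\mu$ inside a single cell $Q$.

Wherever its gap is at most $s$, the action $B$ is a most likely outcome of $p_t^B$. Writing $U=U_t(B,Q)$, we therefore have
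$$\bar A_{t,k}(z)\gtrsim\gamma\,q_{t,B}(z)\qquad\text{on }E'\cup U.$$
If $q_{t,B}=1$ throughout $E'$, this gives $J(\phi)\gtrsim\gamma\mu$.

If not, then $q_{t,B}=\mu/|U|$ on $U$, and $U$ meets $E'$. Let $z_1$ maximize $|\phi|$ on the closure of $U$, so that $|\phi(z_1)|\ge c_1$. By convexity, the set $\frac34z_1+\frac14U$ lies in that closure. It has volume $4^{-n}|U|$, and $|\phi|\ge c_1/2$ on it. Again $J(\phi)\gtrsim\gamma\mu$. Since $\gamma\mu\ge T^{-1/2}/h=1/W$, Step 1 follows.

*Step 2: if $\beta_t(z_0)\le s/\ln T$, then $v_t(z_0)\lesssim W$.* An arm that is not optional contributes $\mathcal O(1)$, and an arm covered by Step 1 contributes $\mathcal O(W)$. For any remaining arm, every action containing it has gap greater than $s/2$. Hence
$$p_t(k\in A|z_0)\le|\mathcal A|\,e^{-s/(2\beta_t(z_0))}+\gamma\mathbf 1[z_0\in\Omega]\lesssim T^{-1/2}+h\lesssim h.$$
Here we used that a protected context lies in $\Omega$ only in configuration (a), where $\gamma=h^n$. By (1), such an arm also contributes $\mathcal O(W)$.

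*Step 3: induction.* If the hypothesis of Step 2 holds up to round $t$, then $\beta_{t+1}(z_0)^2\lesssim TW$. On the other hand, $(s/\ln T)^2\ge TW\ln T$ because $h\ge T^{-1/2}\ln^3T$. For large $T$, the hypothesis thus holds in round one and propagates to every round. Hence $\beta_{T+1}(z_0)\lesssim\sqrt{TW}=T^{3/4}h^{1/2}$ on $\mathcal G$. ∎

**Proof of Lemma 2.7.** We first choose an optional arm $k$, an affine map $\ell:\mathcal Z\to[-\frac12,\frac12]^K$, a map $y$ and a protected context $z^\circ$ such that
$$f_k(\ell(z))\gtrsim\|y(z)\|_2,\qquad f_k(\ell(z^\circ))=0.$$

- For $\mathcal Z'=\mathcal Z_0$, apply Lemma 2.2 with $r=\min\{\rho-1,n\}$ to the vector $y(z)$ of the first $r$ coordinates of $z$. Take $z^\circ=0$.
- For $\mathcal Z'=\mathcal Z$, take the vector $\ell^0$ given by Lemma 2.2 with $r=0$. Let $\ell(z)$ be a small positive multiple of $\ell^0+\sum_i(1-z_i)e_k$. Take $z^\circ=(1,\dots,1)$ and $y(z)=z-z^\circ$.

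Let $0<\varepsilon\le\frac14$. In environment $\mathbb P_\pm$, the observations are the coordinates of $\ell(Z_t)+\xi_te_k$, where the $\xi_t\in\{-\frac12,\frac12\}$ are independent with mean $\pm\varepsilon$. Define
$$N(z)=\mathbb E_+\sum_t\bar A_{t,k}(z)\le T,\qquad I=\int N\,d\mathcal D .$$
Thus $I$ is the expected number of pulls of arm $k$ under $\mathbb P_+$.

Under $\mathbb P_+$, every action containing $k$ has gap $\gtrsim\|y(z)\|_2$ at $z$. Therefore $R_T(z)\gtrsim\|y(z)\|_2N(z)\ge0$, and the contexts with $\|y(z)\|_2>h$ contribute $\mathcal O(P/h)$ to $I$.

In case 1, the remaining contexts have probability $\mathcal O(h^{\rho-1})$ and contribute $\mathcal O(Th^{\rho-1})$. In case 2, they are protected and satisfy $N(z)\lesssim\min\{T,V/\|z-z^\circ\|_2\}$. Integration shows that they contribute $\mathcal O(Vh^{n-1}\ln T)$. So $I\le\bar I$, where $\bar I\ge1$ is a constant multiple of the parenthesis in the claim and does not depend on $\varepsilon$.

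Only pulls of $k$ distinguish the two environments. The chain rule for relative entropy gives
$$\operatorname{KL}(\mathbb P_+\|\mathbb P_-)\le\frac{4\varepsilon^2}{1/4-\varepsilon^2}\,I\le22\,\varepsilon^2\bar I.$$
By Pinsker's inequality, their total variation distance is at most $4\varepsilon\sqrt{\bar I}$.

At $z^\circ$, using $k$ costs at least $\varepsilon$ under $\mathbb P_+$, and omitting it costs at least $\varepsilon$ under $\mathbb P_-$. The statistic $\Xi=\sum_t\bar A_{t,k}(z^\circ)$ lies in $[0,T]$, so
$$2V\ge\varepsilon\,\mathbb E_+\Xi+\varepsilon\,(T-\mathbb E_-\Xi)\ge\varepsilon T\big(1-4\varepsilon\sqrt{\bar I}\big).$$
Taking $\varepsilon=1/(8\sqrt{\bar I})$ gives $V\ge T/(32\sqrt{\bar I})$. ∎

The last step works, with a different constant, at every protected $z$ with $f_k(\ell(z))\le\varepsilon/2$. These contexts have positive probability, so the lower bound does not rest on a null set.

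**Proof of Theorem 2.1.** *Upper bounds.* In every configuration, $\gamma\mu s=h^\nu T=\widetilde{\mathcal O}(\sqrt T)$. Lemma 2.5 gives $\mathcal R_T=\widetilde{\mathcal O}(\sqrt T)$. At a protected context, Lemmas 2.5 and 2.6 give
$$R_T(z)\lesssim T^{3/4}h^{1/2}+\gamma s\,\mathbf 1[z\in\Omega].$$
The first term is $\widetilde{\mathcal O}(T^{\alpha(\nu)})$. The second occurs only in configuration (a), where it equals
$$h^{n+1}T=T^{(3n+1)/(4n+2)}=T^{\alpha(2n+1)}.$$
Since $2n+1=2d-1$, configuration (a) gives the upper bounds in parts 1 and 2. Configuration (b), with Propositions 3.1 and 3.2, gives the upper bound in part 3. Configuration (c) gives part 4.

*Lower bounds.* Let $P=\widetilde{\mathcal O}(\sqrt T)$. In case 1 of Lemma 2.7, take $h=T^{-1/(2\rho)}$. Both terms in the parenthesis are $\widetilde{\mathcal O}(T^{1/2+1/(2\rho)})$, so $V=\widetilde\Omega(T^{\alpha(\rho)})$.

In case 2, take $h=T^{-1/(4n+2)}$. Then
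$$V^3\gtrsim\frac{T^2}{h^{n-1}\ln T}\qquad\text{or}\qquad V^2\gtrsim\frac{T^2h}{P}.$$
Either inequality gives $V=\widetilde\Omega(T^{(3n+1)/(4n+2)})=\widetilde\Omega(T^{\alpha(2d-1)})$. ∎

### A.2 Proofs and Auxiliary Results for Section 3

**Proof of Proposition 3.1.** We use two standard facts (Oxley, 2011): cocircuits are the complements of hyperplanes, and a circuit cannot meet a cocircuit in exactly one element.

Let $C$ be a largest cocircuit and let $I$ be a basis of its complement. The bases containing $I$ are the sets $I+j$ with $j\in C$. They form a face that is a simplex of dimension $c^*-1$, in which each $j\in C$ belongs to one vertex. Hence $\rho\ge c^*-1$.

Now let $k$ be optional, and let $\ell(y)=\ell^0+My$ on $\mathbb R^{c^*-1}$. Let $A$ be a cheapest basis containing $k$ under $\ell^0$. The set $C=\{j:A-k+j\text{ is a basis}\}$ is a cocircuit containing $k$. By the definition of the price,
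$$f_k(\ell^0)\ge\ell_k^0-\ell_j^0\qquad\text{for all }j\in C\setminus\{k\}.\tag{6}$$
For any $\ell'\in\mathbb R^K$, let $B$ be a cheapest basis omitting $k$. The unique circuit in $B+k$ contains $k$, so it meets $C$ in some $j\ne k$. Then $B+k-j$ is a basis, and
$$f_k(\ell')\le\max_{j\in C\setminus\{k\}}(\ell'_k-\ell'_j).\tag{7}$$

Consider the system $(Mu)_k-(Mu)_j\le0$ for $j\in C\setminus\{k\}$. It consists of at most $c^*-1$ homogeneous inequalities in $c^*-1$ variables. It has a solution $u\ne0$: impose equality in all but one, and then choose the sign of $u$. By (6) and (7), $f_k(\ell(tu))\le f_k(\ell^0)$ for all $t\ge0$.

Thus $\mathcal A$ has rays in dimension $c^*-1$. If $\rho\ge c^*$, this would contradict Lemma 2.2 with $r=c^*-1$. Hence $\rho=c^*-1$. ∎

**Proof of Proposition 3.2.** Suppose that $\mathcal A$ is a product of the stated form. The price of an optional arm depends only on its own factor. There it is a minimum of linear functions minus a single linear function, so it is concave. This rules out the conclusion of Lemma 2.2 with $r=1$, and therefore $\rho=1$.

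Conversely, suppose that $\rho=1$, and let $k$ be optional. By (2), adding any affine function to the restriction of $f_k$ to a segment gives another function covered by Lemma 2.3. Subtracting the chord shows that $f_k$ is concave. On any line, a concave function stays at or below its value at a given point along one of the two rays from that point. This proves the ray property.

Being concave and positively homogeneous, $f_k$ has the form $f_k(\ell)=\min_{a\in P'}\langle\ell,a\rangle$ for a compact convex set $P'$. The definition of $f_k$ then gives the Minkowski decomposition $P_1=P_0+P'$.

Suppose that at least two actions omit $k$. Let $J$ be the nonempty set of coordinates on which $P_0$ is not constant, so that $k\notin J$. We can write $P_0=P_J\times\{b\}$, where $P_J$ is the projection of $P_0$ onto the coordinates in $J$. Each of these coordinates ranges over all of $[0,1]$ on $P_0$. Since $P_1\subseteq[0,1]^K$, it must vanish on $P'$. Hence $P_1$ is also a product with first factor $P_J$.

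The actions are exactly the $0/1$ points of $P_0\cup P_1$. So $\mathcal A=\mathcal A'\times\mathcal A''$ with $\mathcal A'\subseteq\{0,1\}^J$, and both factors contain at least two actions. Fixing an action in one factor exhibits the polytope of the other as a face of $\operatorname{conv}(\mathcal A)$, so both factors have index one. Induction on $|\mathcal A|$ completes the proof. ∎
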